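\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumerate}
\usepackage[a4paper,total={6.3in,8in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\rph}{\mathfrak{r}}
\newcommand{\res}{\mathscr{R}}
\newcommand{\Vr}{V_{\mathrm{r}}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\tH}{\tilde{\ham}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\trph}{\tilde{\rph}}

\begin{document}

\title{A Short Proof of Structure Preservation in Port-Hamiltonian Model Reduction with Factorizable and Separable Ansatzes}
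\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schulze showed that finite-dimensional port-Hamiltonian systems with an effort of the form $Q(t,x)x$ keep their structure under suitable projections based on continuously differentiable factorizable or separable ansatzes.
For a separable ansatz and a linear system with invertible mass matrix and invertible $Q$, his reduced model also minimizes a weighted residual norm.
We obtain these results, with the same hypotheses and reduced models, from one substitution in the differential of the Hamiltonian and the Pythagorean theorem.
The special form of the ansatz is needed only to verify one algebraic identity, which in the separable case is Euler's identity for homogeneous functions.

\vskip .3truecm
\noindent{\bf Keywords:} port-Hamiltonian systems, nonlinear model reduction, residual minimization

\vskip .3truecm
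\noindent{\bf AMS(MOS) subject classification:} 34D20, 93B11, 93D30
\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large full-order model (FOM) by a small reduced-order model (ROM).
When the dynamics are dominated by transport, an accurate ROM often calls for a nonlinear approximation of the state, see the survey \cite{HesPU26}.
If the FOM is port-Hamiltonian (pH), one would like the ROM to be so as well, because this structure provides a power balance and is the basis of stability estimates, cf.~\cite{SchJ14}.

For linear ansatzes, this can be achieved by Petrov--Galerkin projection, see for instance \cite{ChaBG16,GugPBS12}.
Schulze \cite{Sch23a} extended the approach to two classes of nonlinear ansatzes, called factorizable and separable, see also the journal article \cite{Sch23b}.
His main results are the preservation of the pH structure for both classes \cite[Thms.~4.4 and~4.8]{Sch23a} and its combination with residual minimization for separable ansatzes and linear FOMs with invertible $E$ and $Q$ \cite[Thm.~4.7]{Sch23a}.
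More recently, Glas and Mu \cite[Thm.~3.1]{GlaM26} treated general nonlinear ansatzes, assuming that $J-R$ is invertible, that the tangent spaces contain the columns of $B$, and a non-degeneracy condition.
Altmann, Karsai, and Schulze \cite{AltKS25} work with a projected gradient of the Hamiltonian.
These two methods lead in general to other ROMs than those of \cite{Sch23a}.

This note gives a single short proof of the results in \cite{Sch23a} just mentioned.
\begin{itemize}
	\item In Theorem~\ref{thm:main} we test the FOM with a matrix $QV$ and assume that the approximate state is a specified combination of the columns of $V$.
		Then the ROM is pH.
		If, in addition, $V$ is the Jacobian of the ansatz and $E^\top Q$ is symmetric positive definite, it also minimizes a weighted residual norm.
	\item Three choices of $V$ yield all five reduction theorems in \cite[sec.~4]{Sch23a}, see Corollaries~\ref{cor:linear}--\ref{cor:separable}.
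		The accompanying stability results follow in Corollary~\ref{cor:stability}.
\end{itemize}
The proofs in \cite{Sch23a} are elementary, but proceed ansatz by ansatz.
They contain six computations of derivatives of the reduced energy or its matrix, and three computations of a gradient and a Hessian of the squared residual norm.
We replace the former by the line \eqref{eq:substitution} and the latter by the line \eqref{eq:pythagoras}.
Neither line involves derivatives of matrix-valued functions, a splitting of the state, or optimality criteria.
For \cite[Thm.~4.4]{Sch23a} taken alone the saving is modest, and it is largest for the separable ansatz.

The closest precursor of our argument is the proof by Mehrmann and Morandin \cite[Thm.~2]{MehM19} that the pH structure is invariant under a local diffeomorphism of the state combined with an invertible transformation of the equations.
We use their formulas for the coefficients and, like them and Schulze, the chain rule.
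The inverse of the transformation matrix enters their verification only to express the effort through the columns of that matrix.
An identity can therefore take its place, and the matrix may be rectangular.
They also merge the two conditions on the Hamiltonian by regarding time as a state \cite[sec.~2.2.3]{MehM19}.
The idea of having the effort in the test space appears, as an approximation, in \cite{ChaBG16}.
The relation to the Dirac--Frenkel principle is explained in Remark~\ref{rem:euler}.

Sections~\ref{sec:setting} and~\ref{sec:preliminaries} describe the systems and the projection.
The proof and its consequences are in section~\ref{sec:main}.
Section~\ref{sec:example} gives an example on the limits of the optimality statement, and section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\RR^{m,n}$ for the real $m\times n$ matrices, $I_n$ for the identity, and $A>0$ ($A\ge0$) for positive (semi-)definiteness.
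The Euclidean norm is $\lVert\cdot\rVert$, and $\lVert v\rVert_M^2\coloneqq v^\top Mv$ for $M=M^\top>0$.
The differential of a $C^1$ function $f(t,x)$ is $\dd f=\partial_xf\,\dd x+\partial_tf\,\dd t$, a linear function of the independent increments $\dd t$ and $\dd x$.
Relations between functions are meant pointwise.

\section{Problem Setting}
\label{sec:setting}

As in \cite{Sch23a}, the FOM is
\begin{equation}
	\label{eq:FOM}
	E\dot x+\rph=(J-R)z+Bu,\qquad y=B^\top z,\qquad z\coloneqq Qx,
\end{equation}
with state $x(t)\in\RR^n$, input and output $u(t),y(t)\in\RR^m$, and effort $z$.
The coefficients are continuous functions of $(t,x)\in\RR_{\ge0}\times\RR^n$, where $E,J,R,Q$ take values in $\RR^{n,n}$, $\rph$ in $\RR^n$, and $B$ in $\RR^{n,m}$.
Both $E$ and $Q$ may be singular.
We assume throughout that \eqref{eq:FOM} is \emph{pH with Hamiltonian} $\ham$, which means that $\ham\in C^1(\RR_{\ge0}\times\RR^n,\RR)$ and
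\begin{equation}
	\label{eq:pH}
	J=-J^\top,\qquad R=R^\top\ge0,\qquad \nabla_x\ham=E^\top z,\qquad \partial_t\ham=\rph^\top z.
\end{equation}

An \emph{ansatz} is an approximation $x(t)\approx g(t,\tx(t))$ with $g\in C^1(\RR_{\ge0}\times\RR^r,\RR^n)$ and $r\le n$.
We look for a ROM
\begin{equation}
	\label{eq:ROM}
	\tE\dot{\tx}+\trph=(\tJ-\tR)\tz+\tB u,\qquad \tilde y=\tB^\top\tz,\qquad \tz\coloneqq\tQ\tx,
\end{equation}
which is pH with Hamiltonian $\tH(t,\tx)\coloneqq\ham(t,g(t,\tx))$.
A \emph{solution} is a differentiable function $\tx$ which satisfies the state equation at every point of a time interval.
In formulas for reduced quantities, the FOM coefficients and $z$ are always evaluated at $(t,g(t,\tx))$.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Port-Hamiltonian Systems}

By comparing the coefficients of $\dd x$ and $\dd t$, the last two conditions in \eqref{eq:pH} are equivalent to
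\begin{equation}
	\label{eq:differential}
	\dd\ham=z^\top(E\,\dd x+\rph\,\dd t).
\end{equation}

The \emph{linear} pH systems of \cite{Sch23a} have $\rph=Kx$ and continuous $E,J,R,Q,K,B$ depending only on $t$.
Here, $J$ and $R$ are as in \eqref{eq:pH}, $E^\top Q$ is $C^1$, and
\begin{equation*}
	E^\top Q=Q^\top E\ge0,\qquad \tfrac{\dd}{\dd t}(Q^\top E)=Q^\top K+K^\top Q.
\end{equation*}
They satisfy \eqref{eq:pH} with $\ham=\frac12x^\top E^\top Qx$, and we have $E^\top Q>0$ if $E$ and $Q$ are invertible.

\subsection{Projection-Based Model Reduction}

For fixed $t$, $\tx$, and $u$, the residual of \eqref{eq:FOM} at a reduced velocity $\eta\in\RR^r$ is
\begin{equation*}
	\res(\eta)\coloneqq E(\partial_{\tx}g\,\eta+\partial_tg)+\rph-(J-R)z-Bu.
\end{equation*}
If $E^\top Q$ is symmetric positive definite, then $E$ is invertible and the weight
\begin{equation}
	\label{eq:weight}
	M\coloneqq E^{-\top}Q^\top=E^{-\top}(E^\top Q)E^{-1}\quad\text{satisfies}\quad M=M^\top>0,\quad ME=Q.
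\end{equation}
In this case, we call a ROM \emph{optimal} if, for every input, every solution, and every time $t$, the vector $\dot{\tx}(t)$ minimizes $\lVert\res(\eta)\rVert_M$ over $\eta\in\RR^r$.

Given $V\in C(\RR_{\ge0}\times\RR^r,\RR^{n,r})$, we use the test matrix $W\coloneqq QV$ and define the ROM coefficients by
\begin{equation}
	\label{eq:coefficients}
	\begin{gathered}
		\tE\,\dd\tx+\trph\,\dd t\coloneqq W^\top(E\,\dd g+\rph\,\dd t),\\
		\tJ\coloneqq W^\top JW,\qquad \tR\coloneqq W^\top RW,\qquad \tB\coloneqq W^\top B.
	\end{gathered}
\end{equation}
The first line means $\tE=W^\top E\,\partial_{\tx}g$ and $\trph=W^\top(\rph+E\,\partial_tg)$.
All these functions are continuous.

\section{Structure-Preserving Model Reduction}
\label{sec:main}

We first give the proof for an unspecified ansatz and then insert those of \cite{Sch23a}.

\subsection{General Approximation Ansatz}

\begin{theorem}[Structure preservation and optimality]
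	\label{thm:main}
	Consider the pH system \eqref{eq:FOM}--\eqref{eq:pH}, and let the $C^1$ ansatz $g$, the continuous function $V$, and the matrix $\tQ\in\RR^{r,r}$ satisfy
	\begin{equation}
		\label{eq:key}
		g=V\tQ\tx.
	\end{equation}
	\begin{enumerate}[(i)]
		\item The ROM \eqref{eq:ROM} with coefficients \eqref{eq:coefficients} is pH with Hamiltonian $\tH$.
		\item If $V=\partial_{\tx}g$ and $E^\top Q$ is symmetric positive definite, then this ROM is optimal.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Multiplying \eqref{eq:key} by $Q$ gives $z=W\tz$.
	\begin{enumerate}[(i)]
		\item The map $A\mapsto W^\top AW$ preserves skew-symmetry, symmetry, and semi-definiteness.
			By the chain rule, $\tH$ is $C^1$ and we may substitute $x=g$ in \eqref{eq:differential}.
			This gives
			\begin{equation}
				\label{eq:substitution}
				\dd\tH=\tz^\top W^\top(E\,\dd g+\rph\,\dd t)=\tz^\top(\tE\,\dd\tx+\trph\,\dd t),
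			\end{equation}
			which is \eqref{eq:differential} for the ROM.
		\item Since $z=W\tz$, the ROM state equation reads $W^\top\res(\dot{\tx})=0$.
			As $W=MEV$ by \eqref{eq:weight}, it says that $\res(\dot{\tx})$ is $M$-orthogonal to the columns of $EV$.
			Since $V=\partial_{\tx}g$, we obtain for all $\delta\in\RR^r$
			\begin{equation}
				\label{eq:pythagoras}
				\lVert\res(\dot{\tx}+\delta)\rVert_M^2=\lVert\res(\dot{\tx})+EV\delta\rVert_M^2=\lVert\res(\dot{\tx})\rVert_M^2+\lVert EV\delta\rVert_M^2,
			\end{equation}
			so $\delta=0$ is a minimizer.\qedhere
	\end{enumerate}
\end{proof}

\subsection{Linear Approximation Ansatz}

Let $g=\Vr(t)\tx$, where $\Vr\in C^1(\RR_{\ge0},\RR^{n,r})$ has full column rank.
For a linear FOM, the ROM in \cite{Sch23a} is given by \eqref{eq:coefficients} with $V=\Vr$ and $\tQ=I_r$.
In particular, $\tE=\Vr^\top Q^\top E\Vr$ and $\trph=\tK\tx$ with $\tK\coloneqq\Vr^\top Q^\top(K\Vr+E\dot V_{\mathrm r})$.

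\begin{corollary}[{Linear ansatz, \cite[Thms.~4.1 and~4.3]{Sch23a}}]
	\label{cor:linear}
	For a linear pH system with invertible $E$ and $Q$, this ROM is an optimal linear pH system with $\tE=\tE^\top>0$.
\end{corollary}

\begin{proof}
	We have $g=V\tx$ and $V=\partial_{\tx}g$, so both parts of Theorem~\ref{thm:main} apply.
	The matrix $\tE$ is $C^1$, symmetric, and, by the rank assumption, positive definite.
	As $\tH=\frac12\tx^\top\tE\tx$, the identity $\partial_t\tH=\trph^\top\tx$ means $\frac{\dd}{\dd t}\tE=\tK+\tK^\top$.
\end{proof}

In the time-invariant case $\tK$ is thus skew-symmetric, and \cite[Thm.~4.1]{Sch23a} writes the same ROM with $\tJ-\tK$ in place of $\tJ$.

\subsection{Factorizable Approximation Ansatz}

Let $g=\Vr(t,\tx)\tx$ with $\Vr\in C^1(\RR_{\ge0}\times\RR^r,\RR^{n,r})$, and let $\widehat{\Vr}\tx$ denote the matrix with columns $(\partial_{\tx_j}\Vr)\tx$.
The ROM in \cite{Sch23a} has the coefficients
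\begin{align*}
	\tE&=\Vr^\top Q^\top E(\Vr+\widehat{\Vr}\tx), & \tJ&=\Vr^\top Q^\top JQ\Vr, & \tB&=\Vr^\top Q^\top B,\\
	\trph&=\Vr^\top Q^\top(\rph+E(\partial_t\Vr)\tx), & \tR&=\Vr^\top Q^\top RQ\Vr, & \tQ&=I_r.
\end{align*}

\begin{corollary}[{Factorizable ansatz, \cite[Thm.~4.4]{Sch23a}}]
	\label{cor:factorizable}
	For every pH system \eqref{eq:FOM}--\eqref{eq:pH}, this ROM is pH with Hamiltonian $\ham(t,\Vr(t,\tx)\tx)$.
\end{corollary}

\begin{proof}
	By the product rule, the coefficients are \eqref{eq:coefficients} with $V=\Vr$.
	Condition \eqref{eq:key} is the definition of $g$, so Theorem~\ref{thm:main}(i) applies.
\end{proof}

\subsection{Separable Approximation Ansatz}

Let $\tx=(\alpha,p)\in\RR^{r_\alpha}\times\RR^{r_p}$ and $g=\Vs(p)\alpha$ with $\Vs\in C^1(\RR^{r_p},\RR^{n,r_\alpha})$.
Put $V_1\coloneqq\Vs$, and let $V_2$ be the matrix with columns $(\partial_{p_j}\Vs)\alpha$, which is called $\widehat{\Vs}(p)\alpha$ in \cite{Sch23a}.
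The ROM given there has $\tQ=\left[\begin{smallmatrix}I_{r_\alpha}&0\\0&0\end{smallmatrix}\right]$ and, for $i,j\in\{1,2\}$, the blocks
\begin{gather*}
	\tE_{ij}=V_i^\top Q^\top EV_j,\qquad \tR_{ij}=V_i^\top Q^\top RQV_j,\qquad \trph_i=V_i^\top Q^\top\rph,\qquad \tB_i=V_i^\top Q^\top B,\\
	\tJ_{ij}=V_i^\top Q^\top JQV_j\quad\text{for }(i,j)\ne(2,2),\qquad \tJ_{22}=0.
\end{gather*}

\begin{corollary}[{Separable ansatz, \cite[Thms.~4.7 and~4.8]{Sch23a}}]
	\label{cor:separable}
	For every pH system \eqref{eq:FOM}--\eqref{eq:pH}, this ROM is pH with Hamiltonian $\ham(t,\Vs(p)\alpha)$.
	It is optimal if $E^\top Q$ is symmetric positive definite, in particular for linear pH systems with invertible $E$ and $Q$.
\end{corollary}

\begin{proof}
	Take $V=\partial_{\tx}g=[V_1\;\,V_2]$.
	Then $V\tQ\tx=\Vs\alpha=g$, so Theorem~\ref{thm:main} applies.
	The coefficients above are \eqref{eq:coefficients}, except that $\tJ_{22}$ is replaced by zero.
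	This keeps $\tJ$ skew-symmetric and leaves $\tJ\tQ$, and hence \eqref{eq:ROM}, unchanged.
\end{proof}

That residual minimization extends to nonlinear FOMs with symmetric positive definite $E^\top Q$ is already noted, without proof, after \cite[Thm.~4.7]{Sch23a}.

\begin{remark}[The role of separability]
	\label{rem:euler}
	For $V=\partial_{\tx}g$ and $\tQ$ as above, condition \eqref{eq:key} is Euler's identity $g=(\partial_\alpha g)\alpha$.
	Separability thus serves to place the approximate state in its own tangent space.
	The same property is known to give norm conservation in Dirac--Frenkel approximations of the Schr\"odinger equation, see \cite[ch.~II]{Lub08}.
	The interpretation of residual minimization as an orthogonal projection, used in \eqref{eq:pythagoras}, is standard in that setting too.
\end{remark}

Finally, the usual Lyapunov argument, which is also the one in \cite{Sch23a}, covers both nonlinear ansatzes at once.
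Note that $\lVert\tz\rVert=\lVert\tx\rVert$ in the factorizable case and $\lVert\tz\rVert=\lVert\alpha\rVert$ in the separable case.

\begin{corollary}[{Stability, \cite[Cors.~4.5 and~4.9]{Sch23a}}]
	\label{cor:stability}
	Consider the ROM of Corollary~\ref{cor:factorizable} or~\ref{cor:separable} with $u=0$.
	Suppose that there are constants $a,b,c_1,c_2>0$ such that $c_1\lVert x\rVert^2\le\ham\le c_2\lVert x\rVert^2$ and the singular values of $\Vr$ or $\Vs$, respectively, lie in $[a,b]$.
	\begin{enumerate}[(i)]
		\item Along every solution, $\lVert\tz(t)\rVert\le\frac ba\sqrt{c_2/c_1}\,\lVert\tz(t_0)\rVert$ for $t\ge t_0$.
		\item In the factorizable case, let also $E,J,R,Q,\rph$ be $C^1$, $\Vr$ be $C^2$, and $\tE$ be invertible.
			Then every initial value problem has a unique solution on $[t_0,\infty)$, and $0$ is a uniformly stable equilibrium.
	\end{enumerate}
\end{corollary}

\begin{proof}
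	By \eqref{eq:substitution} and \eqref{eq:ROM}, we have $\frac{\dd}{\dd t}\tH(t,\tx(t))=-\tz^\top\tR\tz\le0$.
	Hence (i) follows from
	\begin{equation*}
		c_1a^2\lVert\tz(t)\rVert^2\le\tH(t,\tx(t))\le\tH(t_0,\tx(t_0))\le c_2b^2\lVert\tz(t_0)\rVert^2.
	\end{equation*}
	In (ii), multiplication by $\tE^{-1}$ gives an ordinary differential equation with $C^1$ right-hand side.
	Its maximal forward solutions are unique and, being bounded by (i), exist on $[t_0,\infty)$.
	The same bound shows that solutions starting at $0$ stay there.
	Since its constant is independent of $t_0$, this equilibrium is uniformly stable.
\end{proof}

The further assumption in \cite[Cor.~4.5]{Sch23a} that $0$ is an equilibrium of the FOM is not needed.

\section{Example}
\label{sec:example}

The hypothesis $V=\partial_{\tx}g$ cannot be dropped from Theorem~\ref{thm:main}(ii).
Consider the harmonic oscillator $\dot x=Jx$ with $E=Q=I_2$ and $\ham=\frac12\lVert x\rVert^2$, together with a factorizable ansatz of dimension $r=1$:
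\begin{equation*}
	J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
	\Vr=\begin{bmatrix}1\\ \tx\end{bmatrix},\qquad
	g=\begin{bmatrix}\tx\\ \tx^2\end{bmatrix}.
\end{equation*}
The pH model of Corollary~\ref{cor:factorizable} is $(1+2\tx^2)\dot{\tx}=0$.
On the other hand, $M=I_2$, and the unique minimizer of $\lVert\res(\eta)\rVert^2=(\eta+\tx^2)^2+(2\tx\eta-\tx)^2$ gives
\begin{equation*}
	\dot{\tx}=\frac{\tx^2}{1+4\tx^2}.
\end{equation*}
Along the positive solutions of this equation, $\tH=\frac12(\tx^2+\tx^4)$ increases strictly although there is no input.
For this ansatz, no ROM having such a solution is pH with Hamiltonian $\tH$.

\section{Conclusion}
\label{sec:conclusion}

The reduction theorems of \cite{Sch23a} rest on two relations for the test matrix.
The relation $z=W\tz$ carries the differential of the Hamiltonian over to the ROM.
The relation $W=ME\,\partial_{\tx}g$, available when $V$ is the Jacobian of the ansatz and $E^\top Q$ is symmetric positive definite, makes the projection orthogonal.
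Factorizable ansatzes provide the first relation by definition, and for linear and separable ansatzes Euler's identity makes the two compatible.
As in \cite{Sch23a}, the preservation of algebraic constraints and the solvability of ROMs with singular $\tE$ are not addressed.

\end{document}
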